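\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\hel}{hel}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}

\title{Hierarchical Fairness in Markov Decision Processes in Nearly Linear Time, and the Power of Constant-Round Refereed Games}
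\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness is often required at several levels at once: among organizations, among the groups in each organization, and among the members of each group. We study multi-agent Markov decision processes (MDPs) whose objective is a tree of depth $d$ with an arbitrary $\alpha$-fair criterion at every node. We show that, over any convex set of utilities for $N$ agents, such an objective can be maximized to relative error $\varepsilon$ by approximately solving $O(\log(dN/\varepsilon))^{2d+1}/\varepsilon$ proportional fairness problems. Together with a multiplicative policy-gradient method, this gives nearly linear-time fair planning at every fixed depth, horizon and accuracy. The iteration count involves neither the number of states, nor the fairness parameters, nor a lower bound on the rewards. An opponent's best response in an imperfect-information game is an objective of this form. We therefore solve zero-sum extensive-form games with $m$ nodes in time $\tilde O(m/\varepsilon)$, provided that the opponent moves a bounded number of times. As a further consequence, refereed games with any constant number of rounds characterize $\PSPACE$. Feige and Kilian proved this in 1997 for one round. Finally, the parallel complexity of fair planning cannot be polynomial in the depth unless $\PSPACE=\EXP$.
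\end{abstract}

\section{Introduction}
A controller that serves many agents has to decide how their returns should be traded against one another. Ju, Ghosh and Shroff \cite{ju} formalize this decision for episodic Markov decision processes (MDPs). They apply a fairness function $F$ to the agents' value functions and concentrate on the $\alpha$-fair family, which runs from the sum ($\alpha=0$) through proportional fairness ($\alpha=1$) to the minimum ($\alpha=\infty$). Backward induction is unavailable for such objectives, so they call a general convex solver. They also propose a policy-gradient method as a cheaper alternative and leave its rate of convergence open.

One parameter $\alpha$ is often too coarse. A base station may owe max-min fairness to several operators. Each operator may care about the total over its households, and each household may want its devices treated equally. The objective is then a minimum of sums of minima. Link sharing in networks has long been organized in levels \cite{floyd}, and the same structure arises when fairness between groups is distinguished from fairness within them. We call such objectives \emph{hierarchical}.

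Two obstacles stand in the way of optimizing them quickly. The first is scale. If $N$ jobs share one machine, a fair policy gives each job a value of $1/N$. An additive guarantee is then useless until its error is below $1/N$, and bounds that involve the Lipschitz constant of $F$ grow polynomially with $N$. The second obstacle comes from nesting. The importance of a group changes during the computation, so the step size used inside the group has to change as well. In a standard regret analysis, these changes can cost more than the steps gain. This leads to our question.
\begin{center}
\emph{Can a hierarchical fair objective be optimized with polylogarithmically many passes over the MDP,\\ however small the rewards are?}
\end{center}

\noindent\textbf{Our Contributions}: The answer is yes at every fixed depth.
\begin{itemize}[leftmargin=*]
\item We reduce every hierarchical $\alpha$-fair objective of depth $d$ to $O(\log(dN/\varepsilon))^{2d+1}/\varepsilon$ approximate proportional fairness problems (Theorem~\ref{th.main}). The error $\varepsilon$ is relative, and the feasible utilities may form any compact convex set.
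\item We show that $O(H\log A/\delta)$ multiplicative policy-gradient steps produce a $\delta$-proportionally fair policy, where $H$ is the horizon and $A$ the number of actions (Theorem~\ref{th.pg}). This yields the planning guarantee (Theorem~\ref{th.mdp}).
\item We solve zero-sum extensive-form games with $m$ nodes in $\mathrm{polylog}(m/\varepsilon)/\varepsilon$ iterations of nearly linear cost, when the opponent moves a bounded number of times (Theorem~\ref{th.efg}). The worst-case iteration bounds that we know of for earlier methods are polynomial in the number of information sets, even at constant depth.
\item We prove that refereed games with any constant number of rounds characterize $\PSPACE$ (Theorem~\ref{th.rg}). One round gives $\PSPACE$ and polynomially many give $\EXP$ \cite{fk}. To our knowledge the constant-round case has been open since that work. The same connection shows that a superpolynomial dependence on $d$ is necessary for parallel algorithms, unless $\PSPACE=\EXP$ (Proposition~\ref{pr.hard}).
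\end{itemize}
These results concern computation in a given model. We make no claim about sample complexity.

\section{Related Work}
\textbf{Fairness in MDP/RL}: Regret bounds for fair objectives appear in \cite{ju,mandal}. Those of \cite{ju} assume a positive lower bound on the rewards when $\alpha$ is finite. With exact gradients, Zhou et al.\ \cite{zhou} obtain additive error $\tilde O(1/T)$ for max-min and for smooth concave objectives. They treat proportional fairness by adding a constant to each return, and their bound grows polynomially as that constant shrinks. Recent sample-based analyses \cite{ganesh,lin} also assume smoothness.

\textbf{Fairness in resource allocation}: The $\alpha$-fair family was introduced to networking in \cite{mo}, and nested power means are classical in economics \cite{sato}. Our outer loop follows Kelly's decomposition \cite{kelly,kmt}, in which users revise their budgets and the network returns a weighted proportionally fair allocation. Algorithms whose running time is essentially independent of the scale of the data go back to Luby and Nisan \cite{luby}. They are known for mixed packing and covering \cite{young} and for one-level $\alpha$-fair packing \cite{msz,dfo}.

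\textbf{Multiplicative policy updates}: Our inner update is reward-weighted regression \cite{dayan}, applied to a reward that changes at every step. Its convergence for a single reward is studied in \cite{strupl,brun}. For $H=1$ it is Cover's portfolio algorithm \cite{cover}, for which an $O(\log A/t)$ rate is known \cite{zhao,chu}.

\textbf{Imperfect-information games}: The sequence form \cite{stengel} turns a zero-sum game with perfect recall into a linear program. The main iterative methods are counterfactual regret minimization \cite{cfr} and first-order methods with dilated entropies \cite{hoda,kroer,fan}. Gutoski and Wu \cite{gw} extend the $\PSPACE$ upper bound of \cite{fk} to referees that finish with one prover before turning to the other. We allow the two conversations to be interleaved.

The closest work is that of Diakonikolas and Kornowski \cite{dk}. They solve positive matrix games in $\mathrm{polylog}/\varepsilon$ parallel time, using a scale-invariant variational inequality and a coupled entropic geometry. In our terms, this is max-min fairness with $H=d=1$. Regularizers that couple the two players originate with Sherman \cite{sherman}, and we also use optimistic follow-the-regularized-leader \cite{rakhlin,syrgkanis}. Our new ingredients are a budget game for arbitrarily nested objectives and an analysis of a coupled regularizer across many alternations of the players.

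\section{Background: Hierarchical Fairness in Resource Allocation}
Let $\cV\subset\mathbb R_+^N$, with $N\ge2$, be a compact convex set of utility vectors that contains a strictly positive vector.

\textbf{Proportional fairness}: A \emph{budget} is a strictly positive probability vector $b$ on the agents. A strictly positive $\hat v\in\cV$ is \emph{$\delta$-proportionally fair} for $b$ if
\begin{equation}\label{eq.pf}
\sum_{i=1}^N b_i\,\frac{v_i}{\hat v_i}\le1+\delta\qquad\text{for all }v\in\cV .
\end{equation}
By first-order optimality, the maximizer of $\sum_ib_i\log v_i$ satisfies this with $\delta=0$. A \emph{$\delta$-oracle} takes $b$ and returns any such $\hat v$.

\textbf{$\alpha$-fairness}: For $\alpha\in[0,\infty]$ and a strictly positive probability vector $\mu$, let
\[
\mathsf M_{\alpha,\mu}(u)\defeq\Big(\sum_c\mu(c)\,u_c^{1-\alpha}\Big)^{1/(1-\alpha)} .
\]
This means $\prod_cu_c^{\mu(c)}$ at $\alpha=1$ and $\min_cu_c$ at $\alpha=\infty$. It is an increasing transformation of the usual $\alpha$-fair objective. It is concave, nondecreasing and homogeneous of degree one.

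\textbf{Hierarchical fairness}: We compose these means along a tree.
\begin{definition}
A \emph{hierarchy} of depth $d\ge1$ is a rooted tree of height at most $d$ whose leaves are the agents, with parameters $(\alpha_n,\mu_n)$ at each internal node $n$. Put $F_i(v)=v_i$ at leaf $i$, and
\[
F_n(v)=\mathsf M_{\alpha_n,\mu_n}\big((F_c(v))_{c\text{ child of }n}\big).
\]
The fair objective is $F\defeq F_\rt$.
\end{definition}
Multiplying some $F_n$ by a constant is the same as rescaling the agents below $n$, and \eqref{eq.pf} is invariant under rescaling. Plain sums and weighted minima are therefore included. Overlapping groups are handled by duplicating agents. By inserting nodes with one child, we assume that all leaves have depth exactly $d$.

\section{System Model}
We use the finite-horizon model of \cite{ju}. There are $S$ states, at most $A\ge2$ actions per state, a horizon $H$ and an initial state $s_1$. The transition probabilities are $p_h(s'|s,a)$, and agent $i$ has rewards $r_{h,(i)}(s,a)$.

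\subsection{Value function and fairness}
A policy $\pi$ with occupancy measure $q^\pi$ gives agent $i$ the value
\[
V^\pi_{(i)}=\sum_{h,s,a}q_h^\pi(s,a)\,r_{h,(i)}(s,a).
\]
Any convex combination $q$ of occupancy measures is realized by the policy $\pi_h(a|s)\propto q_h(s,a)$. Hence the vectors $V^\pi=(V^\pi_{(i)})_i$ form a compact convex set $\cV$.
\begin{assumption}
The rewards are nonnegative, and each agent has positive value under some policy.
\end{assumption}

\subsection{Performance evaluation}
For $\varepsilon\in(0,1)$, a policy is \emph{$\varepsilon$-optimal} if $F(V^\pi)\ge(1-\varepsilon)\max_{v\in\cV}F(v)$. The \emph{size} $m$ of the MDP counts its triples $(h,s,a)$, its nonzero transition probabilities and its nonzero rewards. A \emph{sweep} is one forward and one backward pass, and takes time $O(m)$. Running times count real arithmetic operations, including $\exp$ and $\log$. Finite precision matters for Theorem~\ref{th.rg} and is treated in its proof.

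\section{Algorithm}\label{sec.alg}
Throughout, we set
\begin{equation}\label{eq.param}
\delta=\frac{\varepsilon}{32d},\qquad L=2\log\frac{2N}{\delta},\qquad \Gamma=2^{17}L^2,\qquad C_j=d\,\Gamma^{d-j},\qquad T=\Big\lceil\frac{5dL\,\Gamma^d}{\delta}\Big\rceil .
\end{equation}

\subsection{Fairness as a game over budgets}
Let $v^0$ be the oracle's answer for equal budgets. By \eqref{eq.pf}, every $v\in\cV$ satisfies $v\le2Nv^0$. We work in the box $\cB=\{v:\delta v^0\le v\le2Nv^0\}$ and on the logarithmic scale
\[
\ell_n(v)\defeq\log\frac{F_n(v)}{F_n(v^0)} .
\]
For $v\in\cB$, monotonicity and homogeneity give $\ell_n(v)\in[\log\delta,\log2N]$. So these numbers and their differences are at most $L$ in absolute value.

One unit of budget enters at the root, and each internal node $n$ divides what it receives among its children according to a probability vector $\theta_n$. Put $\rho_n=1-\alpha_n$. Nodes with $\rho_n\le0$ belong to a \emph{min-player}, and the others to a \emph{max-player}. Each node has reference shares $\omega_n$ and a payoff $\phi_n$:
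\begin{itemize}[leftmargin=*]
\item If $|\rho_n|\le1$, then $\omega_n(c)=\mu_n(c)\big(F_c(v^0)/F_n(v^0)\big)^{\rho_n}$ and $\phi_n(\theta)=-\KL(\theta\|\omega_n)/\rho_n$.
\item If $\rho_n<-1$, then $\omega_n$ is uniform and, with $1/\infty=0$,
\[
\phi_n(\theta)=\sum_c\theta(c)\Big(\min\{\kappa_c,2L\}+\frac{\log\theta(c)}{|\rho_n|}\Big),\qquad
\kappa_c=\log\frac{F_c(v^0)}{F_n(v^0)}+\frac{\log\mu_n(c)}{\rho_n}\ge0 .
\]
\end{itemize}
With $\gamma_n=\min\{1,|\rho_n|\}$, the admissible shares and the local regularizer are
\[
\Delta_n=\big\{\text{probability vectors }\theta:\ |\log(\theta(c)/\omega_n(c))|\le\gamma_nL\text{ for all }c\big\},\qquad R_n(\theta)=\KL(\theta\|\omega_n)/\gamma_n .
\]
When $\rho_n=0$ we have $\Delta_n=\{\omega_n\}$, and we set $\phi_n=R_n=0$.

A strategy $x$ of the min-player chooses $\theta_n\in\Delta_n$ at each of its nodes, and a strategy $y$ of the max-player does likewise. Let $x(n)$ and $y(n)$ be the products of the respective player's shares on the path from the root to $n$. Node $n$ receives the budget $B^{x,y}(n)=x(n)y(n)$. We write $B_j^{x,y}$ for the resulting distribution on the nodes of depth $j$, and $\E_{x,y}$ for the expectation over leaves under $B^{x,y}_d$. The payoff of the game is
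\[
\cL(x,y,v)\defeq\sum_{n\text{ internal}}B^{x,y}(n)\,\phi_n(\theta_n)+\sum_{i=1}^NB^{x,y}(i)\,\ell_i(v).
\]
For fixed $v\in\cB$, the value of this game is within $d\delta$ of $\ell_\rt(v)$ (Lemma~\ref{le.rep}).

\subsection{Adjusting the budgets}
In round $t$ the players choose $(x_t,y_t)$, and the oracle's reply determines a vector $v^t$. The players then receive the loss functions
\begin{equation}\label{eq.loss}
f_t(x)=\cL(x,y_t,v^t),\qquad g_t(y)=-\cL(x_t,y,v^t)-\KL\big(B_d^{x_t,y}\,\|\,B_d^{x_t,y_t}\big).
\end{equation}
The divergence in $g_t$ bounds what the max-player could gain from the oracle's reaction to a different budget. Both players use the same regularizer
\begin{equation}\label{eq.omega}
\Omega(x,y)\defeq\sum_{j=0}^{d-1}C_j\sum_{n\text{ of depth }j}B^{x,y}(n)\,R_n(\theta_n).
\end{equation}
In particular, each player pays for the regularization at the other player's nodes as well as at its own.

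\begin{algorithm}
\caption{Hierarchical Budget Adjustment}\label{alg.main}
\begin{algorithmic}[1]
\State Compute $v^0$. Let $(x_0,y_0)=(x_1,y_1)$ choose $\omega_n$ at every node.
\For{$t=1,\dots,T$}
\State Call the $\delta$-oracle with budget $B_d^{x_t,y_t}$, obtain $\hat v^t$, and set $v^t=(1-\delta)\hat v^t+\delta v^0$.
\State $x_{t+1}\gets\argmin_x\ \sum_{u=1}^tf_u(x)+f_t(x)+\Omega(x,y_t)$.
\State $y_{t+1}\gets\argmin_y\ \sum_{u=1}^tg_u(y)+g_t(y)+\Omega(x_t,y)$.
\EndFor
\State \Return $\bar v=\frac1T\sum_{t=1}^Tv^t$.
\end{algorithmic}
\end{algorithm}

Each minimization is one pass from the leaves to the root, with a clipped softmax at each of the player's nodes (Lemma~\ref{le.step}).

\begin{theorem}\label{th.main}
For every hierarchy of depth $d$, Algorithm~\ref{alg.main} returns a convex combination $\bar v$ of the oracle's answers with
\[
F(\bar v)\ge(1-\varepsilon)\max_{v\in\cV}F(v).
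\]
It makes $T+1=O(\log(dN/\varepsilon))^{2d+1}/\varepsilon$ oracle calls and uses $O(dN\log N)$ further operations per call. The implied constants are absolute.
\end{theorem}
The proof is in Appendix~\ref{app.main}.
\begin{remark}
The bound does not depend on $\cV$, on the parameters $\alpha_n$ or on the weights $\mu_n$. We have not tried to optimize the constants in \eqref{eq.param}.
\end{remark}

\subsection{Proof outline of Theorem~\ref{th.main}}
First, the logarithm of the approximation ratio is at most the sum of the players' average regrets, plus $O(d\delta)$. For the max-player this follows from \eqref{eq.pf}. For the min-player it follows from concavity, because fixing $x$ replaces each of its nodes by a geometric mean.

Second, the min-player's regularizer changes whenever $y_t$ does, and conversely. Each change has a first-order cost. Since the regularizer is shared, the two costs combine into the increment of $\Omega(x_t,y_t)$, which telescopes. Only mixed second differences remain.

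Third, we measure movement by the Hellinger distance between budget distributions. At depth $j$, a mixed difference is bounded by the movement at depth $j$ times the movement at depth $j+1$. The square of the latter does not appear, because only one player acts at each node. Strong convexity supplies a gain proportional to that square. With geometrically decreasing weights $C_j$, each level pays for the error of the level below it.

\section{Fair Policy Gradient}\label{sec.pg}
We now implement the oracle in an MDP. Fix a budget $b$ and start from the uniform policy $\pi^1$. At step $t$, let $w_i^t=b_i/V_{(i)}^{\pi^t}$. Let $Q^t_h$ and $V^t_h$ be the value functions of $\pi^t$ for the scalar reward $\sum_iw_i^tr_{h,(i)}$. Update
\begin{equation}\label{eq.pg}
\pi_h^{t+1}(a|s)=\pi_h^t(a|s)\,\frac{Q_h^t(s,a)}{V_h^t(s)},
\end{equation}
leaving states with $V_h^t(s)=0$ unchanged. At each visited state, this multiplies every action probability by the corresponding partial derivative of $\sum_ib_i\log V^\pi_{(i)}$ and renormalizes. A step takes one sweep and has no step size.

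\begin{theorem}\label{th.pg}
For $K\ge1$, let $\hat v=\frac1K\sum_{t=1}^KV^{\pi^t}$. Then every policy $\pi$ satisfies
\[
\sum_ib_i\,\frac{V^\pi_{(i)}}{\hat v_i}\le A^{H/K}.
\]
Hence $K=\lceil2H\log A/\delta\rceil$ steps implement a $\delta$-oracle for $\delta\le1$.
\end{theorem}

Call an MDP a \emph{tree MDP} if every state at step $h+1$, apart from a reward-free absorbing state, can be entered from at most one state-action pair at step $h$. In this case the oracle can be replaced by a closed form.

\begin{theorem}\label{th.mdp}
For every MDP and every hierarchy of depth $d$, an $\varepsilon$-optimal Markov policy can be computed with
\[
H\log A\cdot O(\log(dN/\varepsilon))^{2d+1}/\varepsilon^2
\]
sweeps, plus the operations counted in Theorem~\ref{th.main}. For a tree MDP, it can be computed in total time $m\cdot O(\log(dm/\varepsilon))^{2d+4}/\varepsilon$, whatever the horizon.
\end{theorem}
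Both proofs are in Appendix~\ref{app.pg}.

\section{Imperfect-Information Games}\label{sec.games}
Consider a finite two-player zero-sum game in extensive form, with chance moves and perfect recall. Alice maximizes a nonnegative payoff and Bob minimizes it. Regard each terminal history as an agent. Bob computes his best response by taking a minimum at each of his information sets and a sum over what he may observe next. Alice's guaranteed payoff is therefore a hierarchical fair objective, and her own decisions form a tree MDP.

\begin{theorem}\label{th.efg}
Suppose that the game has $m$ nodes and that Bob moves at most $k$ times in any play. A strategy that guarantees Alice at least $1-\varepsilon$ times the value of the game can be computed in $O(\log(m/\varepsilon))^{4k+3}/\varepsilon$ iterations, each taking time $O((k+1)m\log m)$.
\end{theorem}
Alice may move any number of times. If both players move at most $k$ times and the payoffs lie in $[0,1]$, two applications give a $2\varepsilon$-equilibrium.

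\textbf{From fair planning to polynomial space}: In a \emph{refereed game} \cite{fk}, a randomized polynomial-time referee with private coins exchanges private messages with two provers. One prover wants the referee to accept and the other wants it to reject. The game decides a language if the acceptance probability under optimal play is at least $2/3$ on members and at most $1/3$ on non-members. A round consists of a question to each prover and their answers.

\begin{theorem}\label{th.rg}
Fix $k\ge1$. Every language decided by a refereed game in which one of the two provers sends at most $k$ messages is in $\PSPACE$. Consequently, $k$-round refereed games decide exactly the languages in $\PSPACE$.
\end{theorem}

The proof uses the fact that each round of Algorithm~\ref{alg.main} runs in parallel in polylogarithmic time. The same reasoning limits how far the dependence on $d$ can be improved.

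\begin{proposition}\label{pr.hard}
Consider tree MDPs with rational data and hierarchies with all $\alpha_n\in\{0,\infty\}$. Suppose that logspace-uniform circuits of polynomial size approximate $\max_\pi F(V^\pi)$ from below within a factor $0.9$, and that their depth is polynomial in $d$, $H$ and the logarithm of the input length. Then $\PSPACE=\EXP$.
\end{proposition}
The proofs for this section are in Appendix~\ref{app.games}.

\section{Conclusion and Future Work}
At any fixed depth and accuracy, hierarchical $\alpha$-fairness costs only polylogarithmically more than proportional fairness. Proportional fairness in turn needs a number of sweeps that is independent of the state space and of the rewards. Natural next questions are whether the $1/\varepsilon$ rate for hierarchies extends from tree MDPs to all MDPs, and whether the nodes may use rank-based criteria such as Gini welfare. It would also be useful to have a version that works from sampled trajectories.

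\newpage
\appendix
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section{Useful Lemmas}
For nonnegative vectors $P,Q$, let $\hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and $\|u\|_P=\|u\sqrt P\|_2$. The triangle and Cauchy--Schwarz inequalities give
\begin{align}
\|u\|_P&\le\|u\|_Q+\|u\|_\infty\hel(P,Q),\label{eq.h1}\\
\textstyle\sum|P-Q|\,|u|&\le\hel(P,Q)\,(\|u\|_P+\|u\|_Q).\label{eq.h2}
\end{align}
For probability vectors we have $\|P-Q\|_1\le2\hel(P,Q)$ and $\hel(P,Q)^2\le\KL(P\|Q)$. We also use the Gibbs principle
\begin{equation}\label{eq.gibbs}
\log\E_Pe^u=\max_Q\big\{\E_Qu-\KL(Q\|P)\big\},\qquad\text{attained at }Q\propto Pe^u .
\end{equation}

\begin{lemma}\label{le.chain}
Let shares $\theta,\theta'$ generate the distributions $B_j,B'_j$ at depth $j$, and let $\sigma(n)=\hel(\theta_n,\theta'_n)$. Then
\[
\hel(B_j,B'_j)\le\hel(B_{j+1},B'_{j+1})\qquad\text{and}\qquad
\big|\hel(B_{j+1},B'_{j+1})-\|\sigma\|_{B_j}\big|\le\hel(B_j,B'_j).
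\]
\end{lemma}
\begin{proof}
The first inequality is data processing. For the second, consider the distribution that gives mass $B_j(n)\theta'_n(c)$ to child $c$ of $n$. Its distance from $B_{j+1}$ is $\|\sigma\|_{B_j}$, and its distance from $B'_{j+1}$ is $\hel(B_j,B'_j)$.
\end{proof}

Given strategies $x,x',y,y'$, the \emph{mixed difference} of a function $\Psi$ is
\[
\square\Psi\defeq\Psi(x,y)-\Psi(x',y)-\Psi(x,y')+\Psi(x',y').
\]

\begin{lemma}\label{le.mixed}
Let $\eta_j$ be the Hellinger diameter of $\{B_j^{x,y},B_j^{x',y},B_j^{x,y'},B_j^{x',y'}\}$.
\begin{enumerate}[label=(\alph*)]
\item If $\Psi(x,y)=\E_{x,y}u$ for a fixed vector $u$, then $|\square\Psi|\le4\|u\|_\infty\eta_d^2$.
\item Let $\Psi(x,y)=\sum_nB^{x,y}(n)\psi_n(\theta_n)$, summed over the nodes of one depth $j<d$. If each $\psi_n$ is bounded in absolute value by $M$ and is $M$-Lipschitz in $\ell_1$ on $\Delta_n$, then $|\square\Psi|\le20M\eta_j\eta_{j+1}$.
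\end{enumerate}
\end{lemma}
\begin{proof}
We suppress the argument $n$ in $x(n)$ and $y(n)$. We have
\[
|x-x'|\,|y-y'|=\Big[|\sqrt x-\sqrt{x'}|(\sqrt y+\sqrt{y'})\Big]\Big[|\sqrt y-\sqrt{y'}|(\sqrt x+\sqrt{x'})\Big].
\]
Over the nodes of depth $j$, each bracket has Euclidean norm at most $2\eta_j$. Hence
\begin{equation}\label{eq.prod}
\sum_{n\text{ of depth }j}|x-x'|\,|y-y'|\le4\eta_j^2 .
\end{equation}
Taking $j=d$ proves (a).

For (b), a node of the min-player contributes
\[
(x-x')(y-y')\,\psi_n(\theta'_n)+x\,(y-y')\big(\psi_n(\theta_n)-\psi_n(\theta'_n)\big),
\]
and a node of the max-player contributes the symmetric expression. By \eqref{eq.prod}, the first terms total at most $4M\eta_j^2$ over all nodes.

Let $\sigma(n)=\hel(\theta_n,\theta_n')$ at the min-player's nodes and $\sigma(n)=0$ elsewhere. Lemma~\ref{le.chain} shows that the norm of $\sigma$ under each of $B_j^{x,y}$ and $B_j^{x,y'}$ is at most $\eta_j+\eta_{j+1}\le2\eta_{j+1}$. By \eqref{eq.h2}, the min-player's second terms total at most
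\[
2M\sum_n\big|B^{x,y}(n)-B^{x,y'}(n)\big|\,\sigma(n)\le8M\eta_j\eta_{j+1}.
\]
The same bound holds for the max-player. Since $\eta_j\le\eta_{j+1}$, the three bounds give (b).
\end{proof}

\begin{lemma}\label{le.change}
Let the probability vectors $P,P',Q,Q'$ have Hellinger diameter at most $\eta$. Suppose that $\|u\|_\infty\le M$ with $M\ge2$, that $\E_Qe^u\le1+\xi$, and that $\E_{Q'}e^{-u}\le1+\xi$, where $\xi\ge0$. Then
\[
|\E_Pu-\E_{P'}u|\le8M\eta^2+4\xi .
\]
\end{lemma}
\begin{proof}
For $|z|\le M$ we have $e^z-1-z\ge z^2/(2+|z|)\ge z^2/(2M)$. Let $X^2=\|u\|_Q^2+\|u\|_{Q'}^2$. The hypotheses and \eqref{eq.h2} give
\[
\frac{X^2}{2M}\le2\xi+\E_{Q'}u-\E_Qu\le2\xi+\sqrt2\,\eta X\le2\xi+2M\eta^2+\frac{X^2}{4M}.
\]
Thus $X^2/(2M)\le4\xi+4M\eta^2$. By \eqref{eq.h2} and \eqref{eq.h1},
\[
|\E_Pu-\E_{P'}u|\le2\eta(X+M\eta)\le\frac{X^2}{2M}+4M\eta^2\le 8M\eta^2+4\xi.\qedhere
\]
\end{proof}

\section{Details in Section~\ref{sec.alg}}\label{app.main}

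\subsection{About the game and the optimization problems}

\begin{lemma}\label{le.rep}
Let $v\in\cB$.
\begin{enumerate}[label=(\alph*)]
\item There is a strategy $y$ such that $\cL(x,y,v)\ge\ell_\rt(v)-d\delta$ for all $x$.
\item There are a strategy $x$ and a concave function $\Lambda$ on $\cB$ such that $\Lambda(v)\le\ell_\rt(v)+d\delta$, and $\cL(x,y,v')\le\Lambda(v')$ for all $y$ and all $v'\in\cB$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\ell_n=\ell_n(v)$ and $\chi_n(\theta)=\sum_c\theta(c)\ell_c+\phi_n(\theta)-\ell_n$. Telescoping along the tree gives
\begin{equation}\label{eq.tel}
\cL(x,y,v)=\ell_\rt+\sum_{n\text{ internal}}B^{x,y}(n)\,\chi_n(\theta_n).
\end{equation}
We examine $\chi_n$ at each type of node, writing $\rho=\rho_n$. If $\rho=0$, then $\chi_n(\omega_n)=0$.

If $0<|\rho|\le1$, then $e^{\rho\ell_n}=\sum_c\omega_n(c)e^{\rho\ell_c}$. By \eqref{eq.gibbs}, $\rho\chi_n\le0$ on the whole simplex. Equality holds at $\theta(c)=\omega_n(c)e^{\rho(\ell_c-\ell_n)}$, which lies in $\Delta_n$.

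If $-\infty<\rho<-1$, then $e^{\rho\ell_n}=\sum_ce^{\rho(\ell_c+\kappa_c)}$. (Taking $v=v^0$ confirms that $\kappa_c\ge0$.) By \eqref{eq.gibbs}, the minimum of $\chi_n$ over the whole simplex is
\[
\frac1\rho\log\sum_ce^{\rho(\ell_c-\ell_n+\min\{\kappa_c,2L\})}.
\]
The sum lies between $1$ and $1+Ne^{-L}$, so this minimum lies in $[-\delta,0]$. If $\rho=-\infty$, the minimum is $\min_c(\ell_c-\ell_n+\min\{\kappa_c,2L\})=0$. In both cases let $\theta^*$ be a minimizer. The point $(1-e^{-L})\theta^*+e^{-L}\omega_n$ lies in $\Delta_n$. Since $\chi_n$ is convex and varies by at most $4L$ on the simplex, its value there is at most $4Le^{-L}\le(8/e)\,e^{-L/2}\le\delta$.

In summary, at a node of the max-player, $\chi_n\le0$ on the simplex, with equality somewhere in $\Delta_n$. At a node of the min-player, $\chi_n\ge-\delta$ on $\Delta_n$, and $\chi_n\le\delta$ somewhere in $\Delta_n$. Let $y$ and $x$ consist of these special points. The budgets at each depth sum to one, so \eqref{eq.tel} proves (a).

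For (b), let $\Lambda(v')$ be the maximum of $\cL(x,\cdot,v')$ when the max-player may use the whole simplex at each node. Then \eqref{eq.tel} gives $\Lambda(v)\le\ell_\rt+d\delta$. By backward induction and \eqref{eq.gibbs}, $\Lambda=\Lambda_\rt$, where $\Lambda_i=\log(v'_i/v^0_i)$ at the leaves and
\[
\Lambda_n=\begin{cases}\phi_n(\theta_n)+\sum_c\theta_n(c)\Lambda_c&\text{at the min-player's nodes},\\[2pt]
\rho_n^{-1}\log\sum_c\omega_n(c)e^{\rho_n\Lambda_c}&\text{at the max-player's nodes}.\end{cases}
\]
Up to positive constants, $e^\Lambda$ is thus a composition of geometric means and power means with exponents in $(0,1]$. These are concave and nondecreasing. Hence $e^\Lambda$ is concave, and so is $\Lambda$.
\end{proof}

For a family $\psi=(\psi_n)$, write $\Psi_\psi(x,y)=\sum_{n\text{ internal}}B^{x,y}(n)\psi_n(\theta_n)$. Define vectors on the leaves by $\ell^t_i=\ell_i(v^t)$ and $\lambda^t_i=\log(y_t(i)/y_0(i))$. By the chain rule for relative entropy, \eqref{eq.loss} becomes
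\begin{equation}\label{eq.loss2}
f_t(x)=\Psi_\phi(x,y_t)+\E_{x,y_t}\ell^t,\qquad g_t(y)=\Psi_{\phi'}(x_t,y)+\E_{x_t,y}(\lambda^t-\ell^t).
\end{equation}
Here $\phi'_n=-\phi_n$ at the min-player's nodes, and $\phi'_n=(1/\rho_n-1)\KL(\cdot\|\omega_n)$ at the max-player's nodes.

On the convex set $\Delta_n$ we have $|\log(\theta/\omega_n)|\le\gamma_nL$. So $R_n$ takes values in $[0,L]$ and is $L$-Lipschitz in $\ell_1$. Similarly, $\phi_n$ and $\phi'_n$ are bounded in absolute value by $2L$ and are $3L$-Lipschitz. Since $v^t\in\cV\cap\cB$, we obtain
\begin{equation}\label{eq.bounds}
\|\ell^t\|_\infty\le L,\quad\|\lambda^t\|_\infty\le dL,\quad|f_t|\le3dL,\quad|g_t|\le4dL,\quad0\le\Omega\le2dL\,\Gamma^d .
\end{equation}
Since $v^t\ge(1-\delta)\hat v^t$, the oracle's guarantee gives
\begin{equation}\label{eq.oracle}
\sum_iB^{x_t,y_t}(i)\,\frac{v_i}{v^t_i}\le\frac{1+\delta}{1-\delta}\le1+3\delta\qquad\text{for all }v\in\cV .
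\end{equation}

Set $f_0=g_0=0$. For $t\ge1$, the strategy $x_t$ minimizes
\[
J_t(x)\defeq\sum_{u<t}f_u(x)+f_{t-1}(x)+\Omega(x,y_{t-1}),
\]
and $y_t$ minimizes the analogous function $J'_t$. This includes $t=1$, where $J_1(x_1)=J'_1(y_1)=0$. Let $\theta^t$ denote the shares of $(x_t,y_t)$.

\begin{lemma}\label{le.step}
The strategy $x_t$ can be computed in $O(dN\log N)$ operations per round. Every strategy $x$, with shares $\theta$, satisfies
\begin{equation}\label{eq.strong}
J_t(x)-J_t(x_t)\ge\sum_{j<d}C_j\sum_nB^{x,y_{t-1}}(n)\,\hel(\theta_n,\theta_n^t)^2,
\end{equation}
where the inner sum is over the min-player's nodes of depth $j$. The symmetric statements hold for $y_t$ and $J'_t$.
\end{lemma}
\begin{proof}
By \eqref{eq.omega} and \eqref{eq.loss2}, we can write $J_t(x)=\sum_nx(n)G_n$, summed over all nodes. At leaves and at the opponent's nodes, $G_n$ is a constant. At the player's own nodes with $\rho_n\ne0$,
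\[
G_n(\theta_n)=(\text{a linear function of }\theta_n)+\tau_n\sum_c\theta_n(c)\log\theta_n(c),\qquad\tau_n\ge C_j\,y_{t-1}(n)>0,
\]
where $j$ is the depth of $n$. The bound on $\tau_n$ holds because $\gamma_n\le1$ and because the losses contribute nonnegative multiples of $\sum\theta\log\theta$. For the max-player, the latter fact uses $\rho_n\le1$. Nodes with $\rho_n=0$ involve no choice. All coefficients can be updated in $O(dN)$ operations per round.

Proceed from the leaves to the root. Put $U_n=G_n+\sum_cU_c$ at leaves and at the opponent's nodes. At the player's own nodes, put
\[
U_n=\min_{\theta\in\Delta_n}\Big\{G_n(\theta)+\sum_c\theta(c)U_c\Big\}.
\]
Let $z_c$ be the linear coefficient of $\theta(c)$ in this problem. Its solution is obtained by clipping $\exp(\nu-z_c/\tau_n)$ to the interval allowed by $\Delta_n$, where the scalar $\nu$ makes the entries sum to one. We find $\nu$ by sorting the breakpoints.

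Telescoping gives
\[
J_t(x)-U_\rt=\sum_{n\text{ own}}x(n)\Big[G_n(\theta_n)+\sum_c\theta_n(c)U_c-U_n\Big].
\]
So the local solutions form $x_t$. By first-order optimality, each bracket with $\rho_n\neq0$ is at least $\tau_n\KL(\theta_n\|\theta^t_n)$, and the others vanish. This proves \eqref{eq.strong}.
\end{proof}

\subsection{Proof of Theorem~\ref{th.main}}

\noindent\textbf{Movement of the budgets}

For $1\le t\le T$, let \emph{window $t$} consist of the nine pairs $(x_u,y_{u'})$ with $u,u'\in\{t-1,t,t+1\}$. Let $\eta_{t,j}$ be the Hellinger diameter of their distributions at depth $j$. It is nondecreasing in $j$, and $\eta_{t,0}=0$. Put $\sigma_t(n)=\hel(\theta_n^{t+1},\theta^t_n)\le\sqrt2$. On the nodes of depth $j<d$, define
\[
\tilde B_{t,j}(n)=\begin{cases}B^{x_{t+1},y_{t-1}}(n)&\text{at the min-player's nodes},\\ B^{x_{t-1},y_{t+1}}(n)&\text{at the max-player's nodes},\end{cases}
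\qquad e_{t,j}=\|\sigma_t\|_{\tilde B_{t,j}} .
\]
Finally, let $\bar\eta_j^2=\sum_{t=1}^T\eta_{t,j}^2$ and $\bar e_j^2=\sum_{t=1}^Te_{t,j}^2$.

\begin{lemma}\label{le.move}
For $0\le j<d$, we have $\bar e_j^2\ge\bar\eta_{j+1}^2/8-13\bar\eta_j^2$.
\end{lemma}
\begin{proof}
Let $B_j$ come from a pair in window $t$. Then $\hel(B_j,\tilde B_{t,j})\le\sqrt2\,\eta_{t,j}$, so \eqref{eq.h1} gives
\[
\|\sigma_t\|_{B_j}\le e_{t,j}+2\eta_{t,j}.
\]
Windows $t-1$ and $t$ have a pair in common, so in the same way
\[
\|\sigma_{t-1}\|_{B_j}\le e_{t-1,j}+2\eta_{t,j}+2\eta_{t-1,j}.
\]
For $t=1$ this holds with $e_{0,j}=\eta_{0,j}=0$, because $\sigma_0=0$. At node $n$, the shares of two pairs in window $t$ are within Hellinger distance $\sigma_t(n)+\sigma_{t-1}(n)$. Lemma~\ref{le.chain} now yields
\[
\eta_{t,j+1}\le5\eta_{t,j}+2\eta_{t-1,j}+e_{t,j}+e_{t-1,j}.
\]
Taking Euclidean norms over $t$ gives $\bar\eta_{j+1}\le7\bar\eta_j+2\bar e_j$. Hence $\bar\eta_{j+1}^2\le98\bar\eta_j^2+8\bar e_j^2$.
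\end{proof}

\noindent\textbf{The sum of the regrets}

\begin{lemma}\label{le.regret}
All strategies $x,y$ satisfy $\frac1T\sum_{t=1}^T\big(f_t(x)+g_t(y)\big)\ge-25\delta$.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq.J}
J_{T+1}(x)\ge J_{T+1}(x_{T+1})=\sum_{t=1}^T\big[J_t(x_{t+1})-J_t(x_t)\big]+\sum_{t=1}^T(J_{t+1}-J_t)(x_{t+1}).
\end{equation}
Define $D_t=(f_t-f_{t-1})(x_{t+1})-(f_t-f_{t-1})(x_t)$. Direct expansion shows that
\begin{align*}
(J_{t+1}-J_t)(x_{t+1})={}&f_t(x_t)+\big[f_t(x_{t+1})-f_{t-1}(x_t)\big]+D_t\\
&+\Omega(x_{t+1},y_t)-\Omega(x_{t+1},y_{t-1}).
\end{align*}
The same identities hold for the max-player, with $D'_t$ defined from $g_t$. We add the two versions of \eqref{eq.J} and bound the right side in four parts.

\emph{Strong convexity.} By \eqref{eq.strong}, the first sums contribute at least $\sum_jC_j\bar e_j^2$.

\emph{Losses incurred.} By \eqref{eq.loss}, $f_t(x_t)+g_t(y_t)=0$. The bracketed losses telescope to $f_T(x_{T+1})+g_T(y_{T+1})\ge-7dL$.

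\emph{Changes of the regularizer.} In round $t$ these are
\[
\big[\Omega(x_{t+1},y_t)-\Omega(x_{t+1},y_{t-1})\big]+\big[\Omega(x_t,y_{t+1})-\Omega(x_{t-1},y_{t+1})\big].
\]
Replace $x_{t+1}$ by $x_t$ in the first bracket and $y_{t+1}$ by $y_{t-1}$ in the second. The result is $\Omega(x_t,y_t)-\Omega(x_{t-1},y_{t-1})$, which sums over $t$ to $\Omega(x_T,y_T)\ge0$. Each replacement costs one mixed difference of $\Omega$ within window $t$. By Lemma~\ref{le.mixed}(b) with $M=L$ and the Cauchy--Schwarz inequality, these terms contribute at least $-40L\sum_jC_j\bar\eta_j\bar\eta_{j+1}$.

\emph{Changes of the losses.} By \eqref{eq.bounds}, $|D_1|+|D'_1|\le14dL$. Let $t\ge2$ and $\eta=\eta_{t,d}$. By \eqref{eq.loss2}, $D_t$ is the sum of three terms:
\begin{itemize}[leftmargin=*]
\item a mixed difference of $\Psi_\phi$, which is at most $60dL\eta^2$ in absolute value by Lemma~\ref{le.mixed}(b);
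\item a mixed difference of $\E_{x,y}\ell^t$, which is at most $4L\eta^2$ in absolute value by Lemma~\ref{le.mixed}(a);
\item the term $(\E_{x_{t+1},y_{t-1}}-\E_{x_t,y_{t-1}})(\ell^t-\ell^{t-1})$.
\end{itemize}
For the last term, apply Lemma~\ref{le.change} with $Q=B_d^{x_{t-1},y_{t-1}}$, $Q'=B_d^{x_t,y_t}$, $M=L$ and $\xi=3\delta$. Its hypotheses hold by \eqref{eq.oracle}, and it gives the bound $8L\eta^2+12\delta$.

The quantity $D'_t$ has three corresponding terms with the same bounds, and two more that involve $\lambda$. The mixed difference of $\E_{x,y}\lambda^t$ is at most $4dL\eta^2$ in absolute value. For $(\E_{x_{t-1},y_{t+1}}-\E_{x_{t-1},y_t})(\lambda^t-\lambda^{t-1})$, take $Q=B_d^{x_t,y_{t-1}}$ and $Q'=B_d^{x_t,y_t}$. Then $\lambda^t-\lambda^{t-1}=\log(Q'/Q)$, so Lemma~\ref{le.change} applies with $M=2dL$ and $\xi=0$, and gives $16dL\eta^2$. Altogether,
\[
|D_t|+|D'_t|\le164\,dL\,\eta_{t,d}^2+24\delta .
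\]

Combining the four parts, we obtain
\begin{equation}\label{eq.Z}
J_{T+1}(x)+J'_{T+1}(y)\ge Z-21dL-24\delta T,\qquad
Z\defeq\sum_{j<d}C_j\big(\bar e_j^2-40L\bar\eta_j\bar\eta_{j+1}\big)-164dL\,\bar\eta_d^2 .
\end{equation}
We claim that $Z\ge0$. Use Lemma~\ref{le.move}, the inequality $40L\bar\eta_j\bar\eta_{j+1}\le\bar\eta_{j+1}^2/16+6400L^2\bar\eta_j^2$, and the fact that $16(13+6400L^2)\le\Gamma$. Since $\Gamma C_j=C_{j-1}$ and $\bar\eta_0=0$, we get
\[
\sum_{j<d}C_j\big(\bar e_j^2-40L\bar\eta_j\bar\eta_{j+1}\big)\ge\frac1{16}\sum_{j<d}\big(C_j\bar\eta_{j+1}^2-C_{j-1}\bar\eta_j^2\big)=\frac{d\,\Gamma}{16}\,\bar\eta_d^2\ge164dL\,\bar\eta_d^2 .
\]
This proves the claim.

By \eqref{eq.bounds}, the left side of \eqref{eq.Z} exceeds $\sum_t(f_t(x)+g_t(y))$ by at most $7dL+4dL\Gamma^d$. Therefore
\[
\sum_{t=1}^T\big(f_t(x)+g_t(y)\big)\ge-5dL\,\Gamma^d-24\delta T\ge-25\delta T.\qedhere
\]
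\end{proof}

\noindent\textbf{From regret to welfare}

Let $v^{\mathrm{opt}}$ maximize $F$ on $\cV$, and let $v^*=(1-\delta)v^{\mathrm{opt}}+\delta v^0\in\cV\cap\cB$. Choose $y$ for $v^*$ by Lemma~\ref{le.rep}(a). By \eqref{eq.gibbs} and \eqref{eq.oracle},
\[
\E_{x_t,y}\log\frac{v^*_i}{v^t_i}\le\KL\big(B_d^{x_t,y}\,\|\,B_d^{x_t,y_t}\big)+3\delta .
\]
Hence, for every $t$,
\[
g_t(y)\le-\cL(x_t,y,v^*)+3\delta\le-\ell_\rt(v^*)+(d+3)\delta .
\]
Choose $x$ and $\Lambda$ for $\bar v\in\cB$ by Lemma~\ref{le.rep}(b). By Jensen's inequality,
\[
\frac1T\sum_tf_t(x)\le\frac1T\sum_t\Lambda(v^t)\le\Lambda(\bar v)\le\ell_\rt(\bar v)+d\delta .
\]
Lemma~\ref{le.regret} now gives $\ell_\rt(\bar v)\ge\ell_\rt(v^*)-(2d+28)\delta$. Also $F(v^*)\ge(1-\delta)F(v^{\mathrm{opt}})\ge e^{-2\delta}F(v^{\mathrm{opt}})$. Since $(2d+30)\delta\le\varepsilon$, we conclude that
\[
F(\bar v)\ge e^{-\varepsilon}F(v^{\mathrm{opt}})\ge(1-\varepsilon)F(v^{\mathrm{opt}}).
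\]
The operation counts follow from \eqref{eq.param} and Lemma~\ref{le.step}, with factors polynomial in $d$ absorbed into the base of the power. \qed

\section{Details of Section~\ref{sec.pg}}\label{app.pg}

\begin{proof}[Proof of Theorem~\ref{th.pg}]
Call $(h,s,a)$ \emph{useful} if some policy that starts with $a$ in state $s$ at step $h$ gives some agent a positive expected reward. All other triples have $Q_h^t(s,a)=0$. Suppose that $\pi^t$ gives positive probability to every useful action, as $\pi^1$ does. Then every agent has positive value, so $w^t$ is well defined. Moreover, $Q^t_h(s,a)$ and $V^t_h(s)$ are positive at every useful triple. So $\pi^{t+1}$ has the same property.

Let a tilde denote the geometric mean over $t=1,\dots,K$. At a useful triple, multiplying the updates \eqref{eq.pg} gives
\[
1\ge\pi^{K+1}_h(a|s)\ge\frac1A\Big(\frac{\tilde Q_h(s,a)}{\tilde V_h(s)}\Big)^K .
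\]
Thus $\tilde Q_h(s,a)\le A^{1/K}\tilde V_h(s)$ at every triple. By H\"older's inequality, the geometric mean is superadditive on nonnegative sequences. Applying this to the Bellman equations of the policies $\pi^t$ gives
\[
\sum_i\tilde w_i\,r_{h,(i)}(s,a)+\sum_{s'}p_h(s'|s,a)\tilde V_{h+1}(s')\le\tilde Q_h(s,a)\le A^{1/K}\tilde V_h(s).
\]
By backward induction, the optimal value at $(h,s)$ for the reward $\sum_i\tilde w_ir_{h,(i)}$ is at most $A^{(H-h+1)/K}\tilde V_h(s)$.

Now $V_1^t(s_1)=\sum_ib_i=1$ for every $t$. Hence $\sum_i\tilde w_iV^\pi_{(i)}\le A^{H/K}$ for every $\pi$. The arithmetic-geometric mean inequality gives $\tilde w_i\ge b_i/\hat v_i$, which proves the first claim. The second follows from $e^{\delta/2}\le1+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.mdp}]
Run Algorithm~\ref{alg.main} with the oracle of Theorem~\ref{th.pg}. Its output $\bar v$ is a known convex combination of value vectors. The same combination of occupancy measures defines a Markov policy with value vector $\bar v$. This proves the first statement.

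In a tree MDP, discard the unreachable states. Replace each agent by a sum node with one new agent for each of its nonzero rewards. The new hierarchy has depth $d+1$ and at most $m$ agents, and it defines the same objective. The value of a new agent is a constant times the product of the action probabilities on the unique path to its reward. Therefore
\[
\sum_ib_i\log V^\pi_{(i)}=\text{const}+\sum_{h,s,a}\beta_h(s,a)\log\pi_h(a|s),
\]
where $\beta_h(s,a)$ is the total budget of the agents whose path uses $(h,s,a)$. A maximizer is
\begin{equation}\label{eq.closed}
\pi_h(a|s)\propto\beta_h(s,a),
\end{equation}
with any choice at states where all $\beta_h(s,a)$ vanish. One sweep thus implements an exact oracle, and Theorem~\ref{th.main} gives the second statement.
\end{proof}

\section{Details of Section~\ref{sec.games}}\label{app.games}

\begin{proof}[Proof of Theorem~\ref{th.efg}]
For a terminal history $z$, let $c_z$ be its payoff times the product of its chance probabilities. For a behavioral strategy $\pi$ of Alice, let $v_z^\pi$ be $c_z$ times the product of her action probabilities along $z$.

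By perfect recall, each player's action sequences and information sets form a tree \cite{stengel}. Its root is the empty sequence. The children of a sequence are the information sets that immediately follow it, and the children of an information set are the sequences that end with one of its actions. In each player's tree, attach $z$ to that player's sequence along $z$.

In Bob's tree, take sums at sequences and minima at information sets. This is a hierarchy of depth at most $2k+1$. By backward induction, $F(v^\pi)$ is Alice's payoff against a best response to $\pi$. Delete, together with its subtree, every node whose value is zero under Alice's uniform strategy. Such a node has value zero under every strategy, so the objective is unchanged. If at most one agent remains, the problem is trivial.

Turn Alice's tree into a tree MDP as follows. The states are her information sets, preceded by an initial state whose single action is the empty sequence. After each sequence, the process moves to a uniformly random information set among its children, or to the absorbing state if there is none. Agent $z$ has a single reward, at the sequence to which it is attached. That reward is $c_z$ divided by the product of the transition probabilities leading there. Then $V^\pi_{(z)}=v_z^\pi$.

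Since each agent has one reward, \eqref{eq.closed} is an exact oracle without an extra level. Apply Theorem~\ref{th.main} with $d=2k+1$ and $N\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.rg}]
Here $\poly$ denotes a polynomial in the length of the referee's input. We use Borodin's theorem \cite{borodin}: $\PSPACE$ is the class of languages decided by polynomial-space-uniform Boolean circuits of bounded fan-in and polynomial depth.

Since $\PSPACE$ is closed under complement, we may assume that the prover with at most $k$ messages is the one who wants rejection. Call him Bob. Form the extensive game in which chance first draws the referee's coins and each prover sees only its own transcript. This game has perfect recall and $2^{\poly}$ nodes. Give Alice payoff $2$ on acceptance and $1$ on rejection. The value is at least $5/3$ or at most $4/3$, so an approximation from below within a factor $0.9$ decides the input.

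Each bit of the instance built in the proof of Theorem~\ref{th.efg} can be computed in polynomial space, by enumerating coins and messages. Run Algorithm~\ref{alg.main} on that instance with $\varepsilon=1/20$. Then $d$ is constant and $L=\poly$, so $T=\poly$. It remains to implement one round in polynomial depth.

The numbers $v_i^0$, $\omega_n(c)$ and $\tau_n$, and all admissible shares, lie between $2^{-\poly}$ and $2^{\poly}$. The other coefficients of $J_t$ and $J'_t$ are at most $2^{\poly}$ in absolute value. By strong convexity, each local solution in Lemma~\ref{le.step} is a $2^{\poly}$-Lipschitz function of its coefficients. Both sides of \eqref{eq.strong} are also $2^{\poly}$-Lipschitz in the shares.

Clip the logarithms $\nu-z_c/\tau_n$ before exponentiating, and find $\nu$ by polynomially many bisection steps. Then move slightly toward $\omega_n$, which is in the relative interior of $\Delta_n$, and round within the simplex. With polynomially many bits, this gives admissible shares that satisfy \eqref{eq.strong} up to an additive $\delta$. Likewise, rounding the policy \eqref{eq.closed} to polynomially many bits gives a $\delta$-oracle.

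Define the losses from these rounded iterates. The proof of Theorem~\ref{th.main} uses the minimizations only through \eqref{eq.strong}, and does so $2(T+1)$ times. Rounding therefore weakens Lemma~\ref{le.regret} by at most $4\delta$. The approximation factor is at least $1-\varepsilon-4\delta>0.9$, which leaves room to evaluate $F(\bar v)$ to finite precision.

A round consists of polynomially many stages. Each stage performs, in parallel, sums of $2^{\poly}$ numbers and elementary operations on numbers with $\poly$ bits. All of these have uniform circuits of polynomial depth. The language is therefore in $\PSPACE$.

Conversely, Feige and Kilian \cite{fk} show that every language in $\PSPACE$ has a one-round refereed game.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr.hard}]
By \cite{fk}, every language in $\EXP$ has a refereed game with polynomially many rounds. The construction in the last two proofs turns this game into a tree MDP with a hierarchy of sums and minima. The instance has length $2^{\poly}$, its depth $d$ and horizon $H$ are polynomial, and each of its bits is computable in polynomial space. Its optimum is at least $5/3$ on members and at most $4/3$ on non-members. On such instances the assumed circuits have polynomial depth and are polynomial-space uniform. By Borodin's theorem, the language is in $\PSPACE$.
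\end{proof}

\end{document}
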